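# GENERALIZED POLYMATROIDS WITH AN ADDITIVE DEFECT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that the submodular, supermodular and cross inequalities of two generalized polymatroids on $n$ elements hold only up to an additive error $\varepsilon$. We prove that total dual integrality survives with a loss of $(\frac12+o(1))\varepsilon\sqrt n$ per unit of dual weight, and we show by an example that the constant $\frac12$ is best possible. The same holds for Edmonds–Giles systems on $n$ vertices. For ordinary polymatroids, and for generalized polymatroids in strong form, the loss is only polylogarithmic.

## 1. INTRODUCTION

Let $S$ be a set of $n\ge 4$ elements. Two subsets *meet* if they have a common element. They are *intersecting*, or *overlap*, if they meet and neither contains the other. Let $b$ and $p$ be real functions on families $\mathcal B$ and $\mathcal P$ of nonempty subsets of $S$. We call $(b,p)$ a *pair of defect* $\varepsilon$ if

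$$b(B)+b(B')\ge b(B\cap B')+b(B\cup B')-\varepsilon, \tag{1}$$
$$p(P)+p(P')\le p(P\cap P')+p(P\cup P')+\varepsilon, \tag{2}$$
$$b(B)-p(P)\ge b(B-P)-p(P-B)-\varepsilon \tag{3}$$

whenever the two sets on the left overlap. Here $B,B'\in\mathcal B$ and $P,P'\in\mathcal P$, and the sets on the right are required to lie in the respective domains. Integer-valued pairs of defect $0$ define the *generalized polymatroids* of A. Frank [7]. Extending a theorem of Edmonds [5], he obtained the following.

**Theorem** ([7]). *For two pairs of defect $0$, the system*

$$x(B)\le b_i(B)\ \ (B\in\mathcal B_i),\qquad x(P)\ge p_i(P)\ \ (P\in\mathcal P_i),\qquad i=1,2, \tag{4}$$

*is totally dual integral (TDI).*

We ask how much of this remains when the defect is positive. A *dual solution* for $c\in\mathbf R^S$ gives a weight $y\ge0$ to each inequality so that $\sum y(B)\chi_B-\sum y(P)\chi_P=c$. Its *value* is $\operatorname{val}(y)=\sum y(B)b_i(B)-\sum y(P)p_i(P)$, and $|y|$ denotes its total weight.

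**Definition.** A system is *TDI with slack $K$* if, for every integral $c$ and every dual solution $y$ for $c$, there is an integral dual solution $z$ for $c$ with
$$\operatorname{val}(z)\le \operatorname{val}(y)+K|y|.$$

Slack $0$ is ordinary total dual integrality. In general, weaken every inequality by $K$. If $cx$ has a maximum over the weakened system, then an integral dual solution of the original system certifies that $cx$ is at most this maximum.

Earlier work on additive errors measures the distance to an exact function. Kalton and Roberts [11] proved that this distance is $O(\varepsilon)$ for nearly modular functions. For nearly submodular functions on $2^S$, Chierichetti, Dasgupta and Kumar [4] gave the bounds $O(\varepsilon n^2)$ and $\Omega(\varepsilon\sqrt n)$. Their upper bound comes from adding a concave function of $|X|$, and the same repair gives slack $O(\varepsilon n^2)$ for (4). Their lower bound does not transfer, since for such functions the slack turns out to be $O(\varepsilon\log n)$.

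Frank's proof rests on uncrossing, and laminar dual solutions in fact characterize generalized polymatroids [8]. The length of uncrossing procedures was studied by Hurkens, Lovász, Schrijver and Tardos [10], Karzanov [12] and Hirai [9]. They treat games against an adversary, and their bounds are at least linear in $n$ per set.

We show that the best possible slack for (4) is $(\frac12+o(1))\varepsilon\sqrt n$. In the extremal example only (3) fails, which is the condition that distinguishes generalized polymatroids from ordinary ones. The upper bound follows from an asymptotically exact count of the steps needed to uncross polynomially many sets when no adversary is present.

## 2. PRELIMINARIES

A *signed family* is a list of nonempty subsets of $S$, repetitions allowed, each marked *upper* or *lower*. The number of its members is denoted by $M$. A *step* is applied to two overlapping members $X,Y$.

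- If they have the same sign, they are replaced by $X\cap Y$ and $X\cup Y$, with that sign.
- Otherwise $X$ is replaced by $X-Y$ and $Y$ by $Y-X$, each keeping its sign. Such a step is *mixed*.

Steps preserve $M$ and the signed sum of the incidence vectors. A family is *laminar* if no two members overlap, and *semi-laminar* if no two members of the same sign overlap. A member is *finished* if it overlaps no other. We write $\Phi$ for the number of overlapping pairs and put $\Lambda=\sum\ln|X|$, so that $0\le\Lambda\le M\ln n$.

We use three known results.

**(A)** ([1]; see [13, §5.3.4] for the normalization $i<j$.) For every $D\ge2$ there is a *sorting network* with $O(\log D)$ layers. Each layer consists of disjoint pairs $i<j$ from $\{1,\dots,D\}$, called comparators. Replacing $(v_i,v_j)$ by its maximum and minimum, layer by layer, puts any $v\in\mathbf R^D$ in nonincreasing order.

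**(B)** ([5]) The incidence matrix of the union of two laminar families is totally unimodular.

For a directed graph $(V,E)$ and $x\in\mathbf R^E$, let $\lambda_x(B)$ be the total of $x$ on the arrows entering $B$ minus its total on those leaving $B$. Subsets of $V$ *cross* if they overlap and their union is not $V$.

**(C)** ([6]) If no two members of a family cross, the coefficient matrix of the forms $\lambda_x(B)$ over this family is totally unimodular.

The facts in the first proposition are standard in uncrossing arguments; compare [10].

**Proposition 1.**

(a) *A step does not increase the number of members overlapping any fixed set $Z$. Hence finished members stay finished, and steps within a subfamily $\mathcal G$ reduce $\Phi$ by at least as much as they reduce $\Phi(\mathcal G)$.*

(b) *No step increases $\Lambda$. Put $s=\min(|X|,|Y|)$. A step on members of the same sign with $|X\cap Y|\le\frac34 s$ reduces $\Lambda$ by at least $\ln\frac{16}{15}$. A mixed step reduces it by at least $|X\cap Y|/s$.*

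(c) *Starting from an unfinished member $X$, fewer than $|X|$ steps produce a new finished member. Hence $nM$ steps make any family laminar.*

**Proof.** (a) Add a new element to $S$ and regard each set as a bipartition. Two sets fail to overlap exactly when a side of one lies in a side of the other. The sets $X,Y$ determine four nonempty corners, and the results of the step correspond to two opposite corners.

If a side of $Z$ lies in a side of $X$ or of $Y$, it misses one of these two corners. So $Z$ overlaps at most one result. If $Z$ overlaps neither $X$ nor $Y$, the same side of $Z$ must serve for both, since a side of $X$ and a side of $Y$ never cover everything. That side lies in a single corner, and $Z$ overlaps neither result.

(b) Put $i=|X\cap Y|$, $\alpha=|X-Y|$, $\beta=|Y-X|$. Then $|X||Y|=i(i+\alpha+\beta)+\alpha\beta$. If $i\le3\alpha$ and $i\le3\beta$, then $i(i+\alpha+\beta)\le15\alpha\beta$. For a mixed step use $-\ln(1-t)\ge t$.

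(c) While $X$ overlaps some $Y$, perform the step and continue with the result that is a proper subset of $X$. ∎

## 3. THE NUMBER OF UNCROSSING STEPS

We first show that members of one sign are cheap to uncross.

**Proposition 2.** *Let $M$ members of the same sign be the nodes of a rooted forest. Assume that the members on any downward path from a root have a common element, and that members not on a common such path are disjoint. Then $O(M\log M)$ steps make the family laminar.*

**Proof.** Take a sorting network whose indices are the depths in the forest. Carry out a comparator $i<j$ as follows. For each member $Y$ of depth $j$ in turn, with ancestor $X$ of depth $i$, put $X\cup Y$ in the place of $X$ and $X\cap Y$ in the place of $Y$.

An element common to a path from a root stays common to it, so $X$ and $Y$ always meet. The operation is therefore a step, an exchange of places, or nothing. Each layer takes at most $M$ steps.

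The members containing an element $e$ lie on one path, and $e$ only moves upwards along it. Its incidence vector, indexed by depth, is transformed exactly as the network prescribes. At the end every member is contained in its parent, and unrelated members are still disjoint. ∎

**Proposition 3.** *A family of $M\le n^3$ members of the same sign can be made laminar in $O(M\log^5n)$ steps.*

**Proof.** We work in rounds. Each round begins by performing steps with $|X\cap Y|\le\frac34\min(|X|,|Y|)$ as long as possible. By Proposition 1(b) there are $O(M\log n)$ such steps in all rounds together. Afterwards two members that meet share more than $\frac34$ of the smaller one.

Let class $j$ consist of the members with size in $[(9/8)^j,(9/8)^{j+1})$. Two members of one class that meet share more than $\frac23$ of each. So meeting is an equivalence relation within a class; call its equivalence classes *clusters*.

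For $j<k$, a cluster of class $j$ meets at most one cluster of class $k$. Indeed, let $X,X'$ in the former meet $Y,Y'$ of class $k$, respectively. Both $X'$ and $Y$ contain more than half of $X$, so they meet. Then $Y$ and $Y'$ both contain more than half of $X'$, so they meet too.

Choose classes $j\le k$ whose union contains $\Omega(\Phi/\log^2n)$ overlapping pairs. In each of their clusters fix a member, pick a random element of it, and retain the members of the cluster that contain this element. Each member is retained with probability more than $\frac23$, and hence each pair with probability more than $\frac13$. We may thus assume that the retained subfamily $\mathcal G$ has $\Phi(\mathcal G)=\Omega(\Phi/\log^2n)$.

Using Proposition 2 with a single path, turn the retained part of each cluster into a chain. If $j=k$, then $\mathcal G$ is now laminar. Otherwise call a chain *low* or *high* according as it comes from class $j$ or $k$. Chains of the same kind are disjoint from each other, and a low chain meets at most one high chain $Y_1\supseteq Y_2\supseteq\cdots$.

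A low member $X$ meets an initial segment $Y_1,\dots,Y_h$ of this chain. The binary expansion of $h$ splits $\{1,\dots,h\}$ into dyadic intervals of distinct lengths. For each high chain and each dyadic interval $I$ of its indices, let $\mathcal G_I$ consist of the $Y_i$ with $i\in I$ and the low members whose splitting uses $I$. Every overlapping pair still in $\mathcal G$ lies in some $\mathcal G_I$. Subfamilies $\mathcal G_I$ with intervals of equal length share no member.

Proposition 2 applies to $\mathcal G_I$. Arrange the $Y_i$ in a decreasing path, and hang the portion of each low chain below the last of them. We apply it to all $\mathcal G_I$ of the length that accounts for the most overlapping pairs.

There are $O(\log n)$ lengths, so by Proposition 1(a) the round has reduced $\Phi$ by $\Omega(\Phi/\log^3n)$. Its sorting took $O(M\log n)$ steps. Since $\Phi\le n^6$, there are $O(\log^4n)$ rounds. ∎

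Applied to each sign, Proposition 3 makes a signed family of at most $n^3$ members semi-laminar. If no upper member overlaps a lower one, the result is laminar by Proposition 1(a).

The square root enters in the next proposition. The pairing used there is suggested by the first layer of Batcher's bitonic merge [2].

**Proposition 4.** *Consider a semi-laminar family with $M\le n^3$. Assume that every member has at least $t$ elements, while overlapping members have fewer than $t$ common elements. Let $M'$ be the number of members that are covered by the members overlapping them. Then the family can be made laminar in*
$$N+tM'+O(M\log^5n)$$
*steps, where $N\le\sqrt{n\Phi}$. If one of the signs has at most $h$ pairwise disjoint members, then also $N\le hM$.*

**Proof.** Order equal sets arbitrarily, so that the members of each sign form a forest under inclusion. In this proof a pair $(B,P)$ consists of an upper and a lower member. We say that it *contains* $e$ if $e\in B\cap P$.

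Suppose that some overlapping pair contains $e$. If $(B_1,P_1)$ and $(B_2,P_2)$ are two such pairs with $B_1\subseteq B_2$ and $P_2\subseteq P_1$, then $(B_2,P_1)$ overlaps as well. Hence there is a largest overlapping pair $(B^e,P^e)$ containing $e$. Conversely, any pair that contains $e$ and lies weakly below $(B^e,P^e)$ overlaps. Otherwise one of its members would lie in $B^e\cap P^e$, which is too small.

For an overlapping pair $(B,P)$, maximality shows that $(B^e,P^e)$ is the same for all $e\in B\cap P$. Say that $(B,P)$ has *position* $(i,j)$ if $B$ is $i$ places below $B^e$ and $P$ is $j$ places below $P^e$. Call the pair *level* if $i=j$, and let $N$ be the number of level pairs.

Let $\alpha_e$ and $\beta_e$ count the members containing $e$ weakly below $B^e$ and $P^e$, respectively. Exactly $\min(\alpha_e,\beta_e)$ level pairs contain $e$, and no two of them share a member. It follows that the level partners of a given member are pairwise disjoint, since two nested partners would give two level pairs containing a common element. This proves $N\le hM$.

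The level pairs form a forest, in which the parent of a pair of position $(i,i)$, $i>0$, is the pair of parents. Different leaves contain no common element, so there are at most $n$ leaves. Split this forest into at most $n$ downward paths, with $\ell_1,\ell_2,\dots$ nodes.

On a path with $\ell$ nodes, all $\ell^2$ combinations of an upper and a lower member overlap. A combination of position $(i,j)$ determines the level pair above it at depth $\min(i,j)$, and therefore determines the path. Thus $\sum\ell_k^2\le\Phi$, and
$$N=\sum\ell_k\le\sqrt{n\Phi}.$$

We now perform mixed steps only, so members keep their identity and shrink. We claim that a pair which did not overlap at the start never comes to overlap. This is clear for disjoint pairs. Let $X\subseteq Y$ be of opposite signs at the start, and let $X'$ be a member that overlapped $Y$ at the start. If $X'$ met $X$, semi-laminarity would give $X'\subseteq X\subseteq Y$ or $X\subseteq X'\cap Y$, and both are impossible. By induction on the steps, $Y$ never loses an element of $X$. This proves the claim.

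Consequently a mixed step lowers both $\alpha_e$ and $\beta_e$ by one for every element $e$ that it removes.

Go through the level pairs in any order. Perform the step if the pair still overlaps, and skip it otherwise. When a pair is reached, its intersection is still intact. So a skip means that one of its members has shrunk to this intersection, having already gone through all its other level pairs. That member is counted in $M'$ and causes only one skip.

After this pass we therefore have $\sum_e\min(\alpha_e,\beta_e)\le tM'$. At most $tM'$ further mixed steps are possible. Perform them until none remains, and finish by Proposition 3. ∎

**Proposition 5.** *Every signed family with $M\le n^3$ can be made laminar in at most*
$$M\left(\tfrac12\sqrt n+O(n^{0.45})\right)$$
*steps.*

**Proof.** Put $u=n^{1/3}$ and $q=n^{1/9}$. By Proposition 1(c) we may assume $q\ge2$. Finished members may be discarded. Call the remaining family *prepared* if

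(i) every member has at least $u$ elements;

(ii) overlapping members $X,Y$ of opposite signs satisfy $|X\cap Y|<\min(|X|,|Y|)/u$;

(iii) the members are distributed among semi-laminar bins $\mathcal F_0,\dots,\mathcal F_{27}$ with $|\mathcal F_j|\le Mq^{-j}$.

*Preparing a family.* We use the rebuilding technique of Bentley and Saxe [3]. Put everything in $\mathcal F_0$ and make it semi-laminar. As long as (i) or (ii) fails, make a *repair*. For a member violating (i), apply Proposition 1(c) if it is unfinished, and discard the finished member. For a pair violating (ii), perform its step.

After each repair move the remaining members changed by it to $\mathcal F_{27}$. Then, for $j=27,\dots,1$, if $|\mathcal F_j|>Mq^{-j}$, empty $\mathcal F_j$ into $\mathcal F_{j-1}$ and make the latter semi-laminar. This restores (iii), since $Mq^{-27}\le1$.

We shall prepare several times. By Proposition 1(b) and (c), the repairs of all preparations together take at most $uM(1+\ln n)$ steps. Each of these steps raises $\sum j|\mathcal F_j|$ by $O(1)$. Emptying a bin of $v$ members lowers this sum by $v$. It creates a bin of at most $(q+1)v$ members, and so costs $O(qv\log^5n)$ steps. All preparations therefore cost $O(uqM\log^6n)$ steps in total, plus $O(M\log^5n)$ for the start of each.

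*Uncrossing two parts.* In a prepared family call a member *large* if it has more than $u^2$ elements, and *medium* otherwise. Split each bin by sign and by this distinction into four laminar *parts*. The union $\mathcal G$ of two parts can be made laminar at the following cost.

- If the signs agree, Proposition 3 gives $O(uM)$ steps.
- If the signs differ and both parts are large, use Proposition 4 with $t=u^2$ and $h=u$. The maximal members overlapping a member $X$ number fewer than $u$, and each covers fewer than $|X|/u$ of its elements. So $M'=0$ and the cost is $O(uM)$.
- If the signs differ and exactly one part is large, Proposition 4 with $t=h=u$ gives $O(uM)$ steps.
- If the signs differ and both parts are medium, Proposition 4 with $t=u$ gives $\sqrt{n\Phi(\mathcal G)}+O(uM)$ steps.

Call a union of the last kind *expensive* and the others *cheap*.

*First phase.* Prepare the family and look at the four parts of $\mathcal F_0$. If one of their five cheap unions contains at least $M^2/q$ overlapping pairs, make it laminar and start again. As $\Phi$ never increases, this happens at most $q$ times.

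Otherwise make the one expensive union $\mathcal G$ in $\mathcal F_0$ laminar and end the phase. Since $\Phi(\mathcal G)\le M^2/4$, this costs at most $\frac12M\sqrt n+O(uM)$ steps. At most $2M/q$ members lie outside $\mathcal F_0$, so Proposition 1(a) now gives $\Phi\le7M^2/q$.

*Second phase.* Prepare the family, make laminar the union of two parts that has the most overlapping pairs, and repeat. The number of parts is bounded, so each repetition reduces $\Phi$ by a fixed fraction. There are $O(\log n)$ repetitions, and the terms $\sqrt{n\Phi}$ add up to $O(M\sqrt{n/q})$.

Since $uq=\sqrt{n/q}=n^{4/9}$, the total is at most $\frac12M\sqrt n+O(Mn^{4/9}\log^6n)$. ∎

To pass from families to arbitrary weights we need one more observation.

**Proposition 6.** *If a signed family of any size becomes laminar on deleting $k$ members, then it can be made laminar in $O(n^2k)$ steps.*

**Proof.** Call these $k$ members *loose*. The others are copies of at most $2n$ distinct sets $L_1,L_2,\dots$. While a loose member overlaps a member that is not loose, perform the step and declare both results loose.

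If the step uses a copy of $L_i$, neither result overlaps $L_i$. By Proposition 1(a), the number of overlaps between loose members and the fixed sets $L_j$ therefore drops. So there are at most $2nk$ such steps, and they leave at most $(2n+1)k$ loose members. Make these laminar by Proposition 1(c). By Proposition 1(a), no overlap with the other members arises. ∎

## 4. THE INTERSECTION THEOREM WITH A DEFECT

Call a pair *ordinary* if no member of $\mathcal B$ overlaps a member of $\mathcal P$. This covers polymatroids, also with bounds on the coordinates and on $x(S)$.

Following [7], say that a pair of defect $\varepsilon$ is in *strong form* if (1)–(3), with their requirements on the domains, hold whether or not the sets overlap. Here $\emptyset$ is added to both domains, with $b(\emptyset)=p(\emptyset)=0$.

**Proposition 7.** *Let $y$ be a rational dual solution for the inequalities of a single pair of defect $\varepsilon$. There is a dual solution $y'$ for the same $c$, with laminar support, such that*
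$$\operatorname{val}(y')\le\operatorname{val}(y)+\varepsilon\kappa|y|,\qquad \kappa=\tfrac12\sqrt n+O(n^{0.45}).$$
*One may take $\kappa=O(\log^5n)$ for an ordinary pair, and $\kappa=O(\log n)$ for a pair in strong form.*

**Proof.** The dual solutions with the given $c$ and the given total weight form a rational polytope. Replacing $y$ by a vertex of least value, we may assume that it has at most $n+1$ positive components.

Choose a positive integer $D$ such that $Dy$ is integral and $n^3$ divides $T=D|y|$. Form a signed family with $Dy(X)$ copies of each $X$, upper for $\mathcal B$ and lower for $\mathcal P$. By (1)–(3), a step keeps the members in their domains and raises the total value by at most $\varepsilon$.

Group identical members into bundles of $T/n^3$. There are at most $n^3$ bundles, and at most $(n+1)T/n^3$ members are left over. Uncross the bundles by Proposition 5, carrying out each step $T/n^3$ times. Then Proposition 6 makes the whole family laminar in $O(T)$ further steps. Dividing the multiplicities by $D$ gives $y'$.

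For an ordinary pair, use Proposition 3 in place of Proposition 5.

For a pair in strong form, let $V=S+r$ with a new element $r$, and represent a lower member $P$ by $V-P$. Replacing any two representatives by their union and intersection raises the value by at most $\varepsilon$, by one of (1)–(3). A sorting network turns the bundles into a chain with $O(\log n)$ such operations per bundle. After empty members are dropped, a chain represents a laminar family. Proposition 6 applies as before. ∎

We can now prove the main result.

**Theorem.** *Let $K(n)$ be the infimum of the numbers $K$ such that, for any two pairs of defect $1$ on $n$ elements, the system* (4) *is TDI with slack $K$. Then*
$$\tfrac12\lfloor\sqrt n\rfloor-1\ \le\ K(n)\ \le\ \tfrac12\sqrt n+O(n^{0.45}).$$
*The lower bound holds for a feasible system with integer data in which the first pair satisfies* (1) *and* (2) *without error and the second is a generalized polymatroid with two inequalities.*

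*Slack $O(\log^5n)$ suffices if both pairs are ordinary, and slack $O(\log n)$ suffices if both are in strong form. For defect $\varepsilon$ all the bounds are multiplied by $\varepsilon$.*

**Proof.** *Upper bounds.* Let $c$ be integral. Its dual solutions form a pointed rational polyhedron. So any dual solution can be replaced by a rational one, $y$, without increasing $\operatorname{val}(y)+\varepsilon\kappa|y|$. Apply Proposition 7 to the part of $y$ belonging to each pair, and let $y'$ be the resulting dual solution.

By (B), the dual solutions whose support lies in that of $y'$ form a pointed integral polyhedron. It contains an integral $z$ with $\operatorname{val}(z)\le\operatorname{val}(y')\le\operatorname{val}(y)+\varepsilon\kappa|y|$.

*Lower bound.* Put $m=\lfloor\sqrt n\rfloor-1$. We use $(m+1)^2$ elements: the cells of an $m\times m$ array, elements $a_1,\dots,a_m$ and $d_1,\dots,d_m$, and one more element $w$. Any remaining elements are unconstrained. Put $D_1=\{d_1,w\}$ and $D_j=\{d_j\}$ for $j>1$. The first pair is given by
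$$b_1(\{a_i\}\cup R)=-|R|\quad\text{for every subset }R\text{ of row }i,$$
$$p_1(D_j\cup C)=0\quad\text{for every subset }C\text{ of column }j.$$
Both functions are modular on overlapping sets. A row set and a column set share at most one cell, so (3) holds with $\varepsilon=1$.

The second pair consists of the inequalities
$$x(\{a_1,\dots,a_m,w\})\ge0,\qquad x(\{d_1,\dots,d_m\})\le0.$$
These two sets are disjoint, so this pair has defect $0$.

Let $c=-\chi_{\{w\}}$. In a dual solution, let $\theta$ and $\varphi$ be the weights of the last two inequalities. The equation at $a_i$ says that the sets of row $i$ have total weight $\theta$. The equation at $d_j$ says that the sets of column $j$ have total weight $\varphi$. The equation at $w$ then reads
$$\theta+\varphi=1.$$

In an integral solution one of $\theta,\varphi$ vanishes, so either no row set or no column set is used. By the equations at the cells, no set in use contains a cell. Hence every integral dual solution has value $0$.

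On the other hand, give weight $\frac12$ to the $m$ full row sets, the $m$ full column sets and the two sets of the second pair. This is a dual solution with $\operatorname{val}(y)=-m^2/2$ and $|y|=m+1$. Any admissible slack is therefore at least
$$\frac{m^2}{2(m+1)}>\frac{m-1}2=\tfrac12\lfloor\sqrt n\rfloor-1.$$

Finally, the system is feasible. Take $x=-\frac12$ on the cells, $x(a_i)=-m/2$ and $x(w)=m^2/2$, and choose $x(d_j)$ so that $x(D_j)=m/2$. Since $cx=-m^2/2$, the solution $y$ is even optimal. ∎

**Remark.** The example also shows that the constant $\frac12$ is best possible in Propositions 5 and 7. The $2m$ full row and column sets, with weight $1$, have value $-m^2$. A laminar solution for the same vector uses no cell, because a row set and a column set through one cell overlap. It therefore has value $0$. The loss is $m/2$ per unit of weight, and at least $m/2$ steps per member are needed in whatever order they are performed.

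By [7, Proposition 4] every generalized polymatroid can be written in strong form. The Theorem shows that the two descriptions respond very differently to errors.

We turn to the theorem of Edmonds and Giles [6]. Let $(V,E)$ be a directed graph, and let $b'$ be defined on a family $\mathcal B'$ of nonempty proper subsets of $V$. Assume that (1), with its requirement on the domain, holds for crossing members. Consider the system
$$f\le x\le g,\qquad \lambda_x(B)\le b'(B)\quad(B\in\mathcal B'), \tag{5}$$
where $f$ and $g$ may have infinite components. In defining slack we count in $|y|$ only the weights of the sets $B$. Thus the bounds $f,g$ are not weakened.

**Proposition 8.** *The best slack valid for all systems* (5) *with $|V|=n$ is $(\frac12+o(1))\varepsilon\sqrt n$.*

**Proof.** Fix $r\in V$. As in [7, Proposition 3], put $b(B)=b'(B)$ for the members avoiding $r$, and $p(V-B)=-b'(B)$ for the others. This is a pair of defect $\varepsilon$ on $V-r$.

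Since $\lambda_x$ is additive over vertices and $\lambda_x(V)=0$, Proposition 7 turns a rational dual solution of (5) into one in which no two sets cross. The weights of the bounds are unchanged. The upper bound now follows as in the Theorem, with (C) in place of (B).

For the lower bound add three vertices $r,a,d$ to the $(m+1)^2$ elements of the example. Draw arrows from $r$ to the cells, from $a$ to $a_1,\dots,a_m,w$, and from $d$ to $d_1,\dots,d_m$, all without bounds. Let $\mathcal B'$ consist of the row sets, with $b'=b_1$, together with the complements of the column sets, $\{a\}$ and $V-d$, all with $b'=0$.

The last two sets cross nothing, and the others satisfy (1) with $\varepsilon=1$ on crossing pairs. If each arrow is identified with its head, (5) becomes the system of the example. ∎

**Remark.** Our results concern the dual side only, and integral primal solutions cannot be guaranteed with the same slack. The functions $b(X)=\lceil|X|/2\rceil$ and $p(X)=\lfloor|X|/2\rfloor$ form a pair of defect $1$ in strong form, and $x\equiv\frac12$ is feasible. An integral vector has at least $n/2$ positive or at least $n/2$ nonpositive components, so it violates some inequality by at least $\lfloor n/4\rfloor$.

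We do not know the true size of the error term in the Theorem. In particular, is $K(n)-\frac12\sqrt n$ bounded by a power of $\log n$?
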